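# Solving Klein–Gordon $\mathcal M$-Equations by Exact Random Walk Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathcal M$-equations that discretize $u^{m-2}\Delta u=-f$ with $f\ge0$ and positive boundary data. We prove that any single entry of the positive solution has an unbiased estimator whose expected cost does not depend on the number of unknowns. The cost has the Monte Carlo order $\varepsilon^{-2}$. It is linear in the mean exit time of the underlying walk and polynomial in a stiffness parameter, and no smallness condition is needed. The same algorithm solves the differential equation itself, given a sampler for stopped Brownian motion. A variant treats the nonlinear Poisson–Boltzmann equation and strictly monotone analytic nonlinearities with bounded data.

## 1 Introduction

For a real tensor $\mathcal A$ of order $m$ and dimension $n$, write
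$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

**Definition ($\mathcal M$-tensor).** A tensor with no positive off-diagonal entry is a *$\mathcal Z$-tensor*. It is a *nonsingular $\mathcal M$-tensor* if, in addition, $\mathcal A\mathbf z^{m-1}>\mathbf 0$ for some $\mathbf z>\mathbf 0$.

Equivalent definitions can be found in [2, 3]. Ding and Wei [1] showed that for such a tensor, the *$\mathcal M$-equation* $\mathcal A\mathbf x^{m-1}=\mathbf b>\mathbf 0$ has exactly one positive solution. Their source of large systems is the Dirichlet problem
$$u^{m-2}\Delta u=-f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$
They call it a nonlinear Klein–Gordon equation. It is also known as the singular Lane–Emden–Fowler equation [4]. Its finite difference schemes have the form
$$x_i^{m-2}\Big(x_i-\sum_jq_{ij}x_j\Big)=f_i\quad(i\in\Omega),\qquad x_i^{m-1}=g_i^{m-1}\quad(i\notin\Omega), \tag{2}$$
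where $\Omega$ is now a set of indices and $(q_{ij})$ is a stochastic matrix. We assume that, from every start, the walk with this matrix leaves $\Omega$ after at most $T$ steps on average. Taking $z_i$ to be one plus the mean exit time from $i$ shows that (2) is an $\mathcal M$-equation.

A grid of mesh $\eta$ in $d$ dimensions has about $\eta^{-d}$ unknowns. The splitting, homotopy and Newton methods [1, 5, 6] store all of them. When $m=2$ this can be avoided, because one entry of the solution is the mean of a score collected along a random walk [7, 8]. Our main result is a method of this kind for every order.

We charge unit cost for an arithmetic operation, an elementary function, a draw from a standard distribution, a reading of $f_i$ or $g_i$, and a step of the walk. Norms are maximum norms.

**Theorem 1.** *Let $m\ge3$, $f\ge0$ and $g\ge a>0$ in (2). Suppose that $a$, $T$, $\|f\|$ and $\|g\|$ are given, and put*
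$$S=\max\Big\{2,\ \Big(\frac{\|g\|}{a}\Big)^{m-1},\ \frac{4(m-2)T\|f\|}{a^{m-1}}\Big\}.$$
*Let $\mathbf x$ be the positive solution. For each $i\in\Omega$ and $0<\varepsilon\le1$, one can generate a random variable with mean exactly $x_i$ and standard deviation at most $\varepsilon x_i$ at expected cost*
$$O\big(\varepsilon^{-2}\,(T+S)\,S^{m/(m-1)}\log S\big).$$
*The implied constant is absolute.*

For the standard scheme on the unit cube, $S$ is bounded independently of $d$ and $\eta$. For fixed $m$ and fixed bounds on the data, the cost is then $O(d\eta^{-2}\varepsilon^{-2})$.

The difficulty lies in the polynomial dependence on $S$. The existing probabilistic methods for semilinear equations have the following scope.

- Weighted branching diffusions [9, 10] are unbiased under integrability conditions, which are verified for small domains or small data.
- Voting models [11] give bounded estimators, but their trees grow exponentially in the branching rate times the time horizon. The bounds for parabolic multilevel Picard methods [12] are likewise exponential in the Lipschitz constant times the horizon.
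- Superprocesses [13] need no smallness. They represent particular convex absorption terms, such as $\Delta u=u^\alpha$ with $1<\alpha\le2$, and (1) is not of this type.
- The closest complexity result is due to Beck, Gonon and Jentzen [14]. It treats $\Delta u=F(y,u)$ on $\mathbb R^d$ when the difference quotients of $F$ in $u$ lie in a compact subinterval of $(0,\infty)$. It gives a biased approximation at cost $\kappa d^\kappa\varepsilon^{-\kappa}$, where the exponent $\kappa$ depends on that interval.

We know of no earlier method for (1) or (2) whose cost is polynomial in both the space dimension and the strength of the nonlinearity.

Several of our tools are borrowed. Exact simulation with Poisson marks along a path is used by Beskos and Roberts [15]. Recursion on random ranks comes from Nguyen and Onak [16], and examining the ranks in increasing order was analyzed by Yoshida, Yamamoto and Ito [17], both for greedy graph algorithms. We also use two Bernoulli factories [18, 19]. What is new is a ranked recursion whose mean solves the elliptic equation, together with a cost analysis in which the Green operators of successive generations collapse into one.

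Section 2 collects the linear facts. Section 3 gives the algorithm and Section 4 bounds its cost. Section 5 contains applications, including the proof of Theorem 1. Section 6 treats nonlinearities that change sign.

## 2 Linear Equations

Let $X$ be a time-homogeneous Markov process with right-continuous paths. Let $\tau$ be its exit time from an open set $\Omega$, and assume that
$$\mathbb E_y\tau\le T\qquad(y\in\Omega).$$
Our two examples are the chain that jumps at rate one according to $(q_{ij})$, and Brownian motion with generator $\Delta$. All data are bounded and measurable.

For a bounded function $W\ge0$, define
$$G_W\psi(y)=\mathbb E_y\int_0^\tau e^{-\int_0^rW(X_\rho)d\rho}\,\psi(X_r)\,dr,\qquad H_Wg(y)=\mathbb E_y\Big[e^{-\int_0^\tau W(X_\rho)d\rho}g(X_\tau)\Big].$$
Write $G=G_0$ and $H=H_0$. In products of operators, functions act by multiplication.

**Lemma 2.** *For bounded $v$, $\psi$ and $g$,*
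$$v=Hg+G(\psi-Wv)\iff v=H_Wg+G_W\psi. \tag{3}$$
*Moreover, as nonnegative kernels,*
$$G_W\le G,\qquad GWG_W\le G. \tag{4}$$

*Proof.* Differentiating in either endpoint gives
$$1-e^{-\int_0^rW}=\int_0^rW(X_\rho)e^{-\int_\rho^rW}d\rho=\int_0^rW(X_\rho)e^{-\int_0^\rho W}d\rho .$$
By the Markov property,
$$G-G_W=GWG_W=G_WWG,\qquad H-H_W=GWH_W=G_WWH. \tag{5}$$
This implies (4). For (3), apply $I-G_WW$ to the left equation and $I+GW$ to the right one. ∎

Our algorithms place Poisson marks along paths of $X$, at a position-dependent rate bounded by a constant $\Lambda$. Such marks are obtained by thinning a clock of rate $\Lambda$. An *elementary step* samples $X$ at the next ring of this clock or at $\tau$, whichever comes first. Thus
$$\mathbb E(\text{elementary steps})\le\mathbb E(\text{number of paths})+\Lambda\,\mathbb E(\text{total duration of the paths}). \tag{6}$$
For Brownian motion we count elementary steps. Implementing one is a linear problem that depends on the domain.

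## 3 Completely Monotone Right-Hand Sides

Let $g\ge a$, where $a\in\mathbb R$. We consider
$$u=Hg+G\,\varphi(\cdot,u), \tag{7}$$
which is the integral form of $-\Delta u=\varphi(y,u)$ in the Brownian case. We assume that
$$\varphi(y,v)=\int_0^\infty k^{-1}e^{-k(v-a)}\,\nu_y(dk)\qquad(v\ge a),$$
where the $\nu_y$ are measures on $(0,\infty)$ with $\sup_y\int(1+k)\,\nu_y(dk)<\infty$. Put
$$\sigma_v(y)=\int e^{-k(v-a)}\nu_y(dk)=-\partial_v\varphi,\qquad \hat\sigma_v(y)=\int ke^{-k(v-a)}\nu_y(dk)=\partial_v^2\varphi .$$
Let $\Lambda\ge\|\sigma_a\|$ and $\Theta=\Lambda T$. We suppose that $\sigma_v(y)$ can be evaluated and that the normalized measure $\nu_y$ can be sampled.

Fix a level $c>a$, a bounded function $h\ge0$ on $[a,c]$, and an integrable function $\pi:(c,\infty)\to(0,1]$ such that

- **(A1)** $g\le c$ and $T\sigma_c\le1/4$;
- **(A2)** $(v-a)\,\hat\sigma_v\le(t-a)\,h(t)\,\sigma_v$ for $a\le v\le t\le c$;
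- **(A3)** $\sigma_t\le\pi(t)\,\sigma_c$ for $t>c$.

Set $w(t)=1$ for $t\le c$. For $t>c$, set $w(t)=2\pi(t)$ and $h(t)=h(c)$. Finally, let
$$\ell=\int_a^\infty w(t)\,dt,\qquad M=\exp\int_a^\infty w(t)h(t)\,dt.$$

**Theorem 3.** *Under these assumptions, (7) has a unique bounded solution $u\ge a$. For every $y\in\Omega$ and $\lambda>0$, one can generate a random variable with exactly the Poisson distribution of mean $\lambda(u(y)-a)$. The paths of $X$ used for this satisfy*
$$\mathbb E(\text{total duration})\le24\,\lambda\ell\,(1+M\log M)\,\mathbb E_y\tau,\qquad \mathbb E(\text{number})\le26\,\lambda\ell\,(1+\Theta M).$$

### 3.1 A Recursive Trial

**Algorithm (Trial).** Given $y\in\Omega$ and a *rank* $t>a$, the procedure $\mathrm{Trial}(y,t)$ returns 0 or 1. Every call uses fresh randomness.

1. Run $X$ from $y$. Place marks $(r,k)$ with Poisson intensity $dr\,\nu_{X_r}(dk)$. Give each mark a list of ranks, which is a Poisson process of rate $k$ on $(a,t)$. Stop at the first mark whose list is empty, or at $\tau$ if there is none. If the path stops at $\tau$ and $g(X_\tau)\le t$, return 0. Otherwise call the path *promising*.
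2. Take the marks strictly before the stopping point in order of time. For a mark at position $y'$ with ranks $t_1<t_2<\cdots$, call $\mathrm{Trial}(y',t_1),\mathrm{Trial}(y',t_2),\dots$ until one of them returns 1. If none does, return 0 at once.
3. Return 1.

Lists are generated only as far as they are needed. Step 1 draws just the first rank, which is $a$ plus an exponential variable of rate $k$. The list is empty when this first rank exceeds $t$.

The procedure terminates almost surely. To see this, run every path to $\tau$ and evaluate every rank. A call then has on average at most $C\,dt'$ children with rank in $dt'$, where $C=T\|\hat\sigma_a\|$. Ranks decrease along the recursion. Hence generation $j$ has mean size at most $(C(t-a))^j/j!$, and these numbers are summable.

### 3.2 Existence and Uniqueness of the Solution

Define
$$p_t(y)=\mathbb P(\mathrm{Trial}(y,t)=1),\qquad u_t=a+\int_a^tp_s\,ds,$$
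and
$$V_t(y)=\sigma_{u_t(y)}(y),\qquad U_t(y)=\hat\sigma_{u_t(y)}(y).$$
Note that $a\le u_t\le t$.

**Proposition 4.** *For every $t>a$,*
$$u_t=H(g\wedge t)+G\big(\varphi(\cdot,u_t)-\varphi(\cdot,t)\big). \tag{8}$$
*As $t\to\infty$, the functions $u_t$ increase to the unique bounded solution $u\ge a$ of (7).*

*Proof of existence.* Imagine that all marks up to $\tau$ and all their ranks have been evaluated. Call a mark *cleared* if one of its trials returns 1.

The successful ranks of a mark with position $y'$ and parameter $k$ form a Poisson process of intensity $kp_s(y')\,ds$. The mark is therefore uncleared with probability $e^{-k(u_t(y')-a)}$. It follows that uncleared marks occur along the path at rate $V_t$. Among them, those with empty lists occur at rate $\sigma_t$.

The trial returns 1 in exactly two cases: the first uncleared mark has an empty list, or there is no uncleared mark and $g(X_\tau)>t$. Thus
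$$p_t=H_{V_t}\mathbf 1_{\{g>t\}}+G_{V_t}\sigma_t.$$
By (3), this is the same as
$$p_t=H\mathbf 1_{\{g>t\}}+G(\sigma_t-V_tp_t).$$
For each $y$ and almost every $t$, the quantity $\sigma_t-V_tp_t$ is the $t$-derivative of $\varphi(y,u_t(y))-\varphi(y,t)$. Integration from $a$ gives (8).

By (A3), $\varphi(\cdot,a)=\int_a^\infty\sigma_t\,dt\le\Lambda\ell$. So (8) bounds $u_t$ uniformly in $t$. Since $\varphi(\cdot,t)\to0$, bounded convergence shows that the increasing limit solves (7).

*Proof of uniqueness.* Because $\varphi$ is decreasing and Lipschitz in $v$, the difference $e$ of two solutions satisfies $e=-G(We)$ with $0\le W\le\Lambda$. Then (3) gives $e=0$. ∎

Now launch independent calls $\mathrm{Trial}(y,t)$ at the points of a Poisson process of rate $\lambda$ on $(a,\infty)$. The number $Z$ of calls that return 1 is Poisson with mean
$$\lambda\int_a^\infty p_t(y)\,dt=\lambda(u(y)-a).$$
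This is the variable in Theorem 3. Section 4.3 shows how to skip all but finitely many of these calls.

## 4 Cost of the Algorithm

The termination argument gives only an exponential bound. The polynomial bound comes from the two early returns in Steps 1 and 2.

### 4.1 Promising Paths

The probability that the path of $\mathrm{Trial}(y,t)$ is promising is
$$P_t(y)=1-H_{\sigma_t}\mathbf 1_{\{g\le t\}}(y).$$
It is nonincreasing in $t$. Marks tend to have long lists where the solution is small. The next lemma shows that paths from such points are seldom promising.

**Lemma 5.** *If $a<t<s$, then $P_s\le w(s)$ and*
$$P_s\,U_t\le w(s)\,h(t)\,V_t. \tag{9}$$

*Proof.* By (8),
$$t-u_t=H(t-g)^+-G\big(W(t-u_t)\big),$$
where $W(y)$ is the average of $\sigma_v(y)$ over $v\in[u_t(y),t]$. In particular $W\ge\sigma_t$. By (3),
$$t-u_t=H_W(t-g)^+\le(t-a)(1-P_t).$$
Hence $(t-a)P_t\le u_t-a$. Applying (A2) with $v=u_t(y)$ gives
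$$P_tU_t\le h(t)V_t\qquad(a<t\le c). \tag{10}$$
If $s\le c$, then (9) follows from $P_s\le P_t$.

Let $s>c$. Since $g\le c$, we have $P_s=G_{\sigma_s}\sigma_s$ and $P_c=G_{\sigma_c}\sigma_c$. By (5) and (A1),
$$G\sigma_c=P_c+G_{\sigma_c}(\sigma_c\,G\sigma_c)\le2P_c.$$
Therefore
$$P_s\le G\sigma_s\le\pi(s)\,G\sigma_c\le w(s)P_c.$$

It remains to show that $P_cU_t\le h(t)V_t$. For $t\le c$, this follows from (10) and $P_c\le P_t$. For $t>c$, we may assume $\nu_y\ne0$. The ratio $\hat\sigma_v/\sigma_v$ is nonincreasing in $v$, since its derivative is minus a variance. As $u_t\ge u_c$, we obtain
$$P_cU_t/V_t\le P_cU_c/V_c\le h(c)=h(t).\qquad∎$$

### 4.2 Counting the Calls

Let $N_t(dy')\,dt$ be the mean measure of all calls $\mathrm{Trial}(y',t)$ made in generating $Z$, at every depth of the recursion. Write $\delta_yG$ for the measure $\psi\mapsto G\psi(y)$.

**Lemma 6.** *With $J(t)=\int_t^\infty w(s)h(s)\,ds$, we have*
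$$N_t\le\lambda\delta_y+\lambda\ell\,h(t)\,e^{J(t)}\,\delta_yG\,V_t. \tag{11}$$

*Proof.* Consider one call $\mathrm{Trial}(y,s)$, with everything evaluated as in the proof of Proposition 4. Suppose that a mark $(r,k)$ has the rank $t<s$ in its list. The algorithm makes the corresponding call if and only if three conditions hold.

1. All earlier marks are cleared. Given the path up to time $r$, this has probability $\exp(-\int_0^rV_s(X_\rho)\,d\rho)$.
2. The continuation of the path after time $r$ is promising. This has probability $P_s(X_r)$.
3. No smaller rank of the same mark succeeds. This has probability $e^{-k(u_t(X_r)-a)}$.

Given the path up to time $r$, these events are independent. The triples $(r,k,t)$ have intensity $dr\,\nu_{X_r}(dk)\,k\,dt$. Apply the Mecke formula for Poisson processes [20] to the marks and then to their ranks. The direct children of the call have mean measure
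$$\delta_yG_{V_s}\,P_sU_t\,dt\qquad(a<t<s).$$

Iterating, the calls of depth $j\ge1$ contribute to $N_t$ the measure
$$\lambda\int_{t_0>\dots>t_{j-1}>t}\delta_yG_{V_{t_0}}(P_{t_0}U_{t_1})\,G_{V_{t_1}}(P_{t_1}U_{t_2})\cdots G_{V_{t_{j-1}}}(P_{t_{j-1}}U_t)\;dt_0\cdots dt_{j-1}.$$
By (9), the integrand is at most
$$w(t_0)\,h(t)\prod_{i=1}^{j-1}w(t_i)h(t_i)\;\cdot\;\delta_yG_{V_{t_0}}(V_{t_1}G_{V_{t_1}})\cdots(V_{t_{j-1}}G_{V_{t_{j-1}}})\,V_t.$$
Applying (4) from left to right, we find
$$G_{V_{t_0}}(V_{t_1}G_{V_{t_1}})\cdots(V_{t_{j-1}}G_{V_{t_{j-1}}})\le G. \tag{12}$$
So depth $j$ contributes at most
$$\lambda\ell\,h(t)\,\frac{J(t)^{j-1}}{(j-1)!}\,\delta_yG\,V_t.$$
Summing over $j$ and adding the initial calls gives (11). ∎

Inequality (12) removes the exponential dependence on the exit time: a chain of any length contributes a single Green operator.

### 4.3 Large Ranks

A call of large rank is rarely promising, and we want to generate only the promising ones. We use the following case of a published result.

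**Theorem (Huber [18, Theorem 1]).** *There is an algorithm that turns independent tosses of a coin of unknown bias $p\in[0,1/4]$ into one toss of a coin of bias $2p$. It uses at most 38 tosses on average.*

**Lemma 7.** *For $t>c$, Step 1 of $\mathrm{Trial}(y,t)$ can be carried out so that it returns 0 immediately with probability $1-\pi(t)$, and the sub-probability law of its promising path is unchanged. On average it then uses at most $26\,w(t)$ paths, of total duration at most $24\,w(t)\,G_{\sigma_c}1(y)$.*

*Proof.* Call a mark *late* if its first rank exceeds $c$. Late marks occur at rate $\sigma_c$. A *segment* is a marked path that reaches its first late mark before $\tau$ and is stopped there. Let $R(y,\cdot)$ be the sub-probability law of a segment from $y$. Its mass is $P_c(y)\le1/4$.

We first sample from $2R(y,\cdot)$, with the missing mass reported as failure. Run independent paths from $y$ up to the first late mark or $\tau$, and regard each segment obtained as a head. Feed these tosses to Huber's algorithm. If it outputs a head, return the first segment obtained.

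Such a segment exists, since otherwise the algorithm could output a head when $p=0$. Given the sequence of tosses, it has law $R(y,\cdot)/P_c(y)$. So we have sampled from $2R(y,\cdot)$. By Wald's identity, this takes mean duration at most $38\,G_{\sigma_c}1(y)$.

Since $g\le c<t$, a promising path of rank $t$ consists of $j\ge1$ segments. Its first $j-1$ late marks have first rank at most $t$. The last one has first rank above $t$, which at position $y'$ has probability $\sigma_t(y')/\sigma_c(y')$. Nothing else about the last mark is used.

With probability $1-\pi(t)$, return 0. Otherwise do the following.

1. Draw $j\ge1$ with probability $2^{-j}$.
2. Draw $j$ consecutive segments from $2R$. Return 0 if a draw fails, or if one of the first $j-1$ late marks has first rank above $t$.
3. Accept the path with probability $\sigma_t(y')/(\pi(t)\sigma_c(y'))$, where $y'$ is its endpoint. Otherwise return 0.

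The acceptance probability is at most 1 by (A3). The factors $2^{\pm j}$ and $\pi(t)^{\pm1}$ cancel, so accepted paths have the required law.

The endpoint kernel of $R$ is $G_{\sigma_c}\sigma_c$. Given that there is no immediate return, the $i$-th draw starts from a measure bounded by
$$2^{-(i-1)}\delta_y(2G_{\sigma_c}\sigma_c)^{i-1}=\delta_y(G_{\sigma_c}\sigma_c)^{i-1}.$$
This measure has mass at most $4^{-(i-1)}$. Hence the mean number of paths is at most $38\cdot\frac43\,\pi(t)\le26\,w(t)$. By (5), the mean duration is at most
$$38\,\pi(t)\sum_{i\ge0}(G_{\sigma_c}\sigma_c)^iG_{\sigma_c}1\le38\,\pi(t)\,G1.$$
Finally, $G1=G_{\sigma_c}(1+\sigma_c\,G1)\le\frac54G_{\sigma_c}1$, which gives the stated bound. ∎

Calls that return immediately need not be generated at all. Above $c$, we generate the initial ranks at the thinned rate $\lambda\pi(t)$. Likewise, after the first rank of a mark, we generate its ranks above $c$ at rate $k\pi(t)$. The law of $Z$ is unchanged, and only finitely many initial calls remain.

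### 4.4 Proof of Theorem 3

Only the two cost bounds remain to be proved. We keep $N_t$ as before, so that it also counts the skipped calls.

For $t\le c$, Step 1 uses one path of mean duration $G_{\sigma_t}1$. Together with Lemma 7, this bounds the expected total duration by
$$24\int_a^\infty w(t)\,N_t\big(G_{\sigma_{t\wedge c}}1\big)\,dt.$$
Taking $v=t$ in (A2) gives $-\partial_t\sigma_t\le h(t)\sigma_t$ on $(a,c]$. Hence
$$V_t\le\sigma_a\le\exp\Big(\int_a^{t\wedge c}h\Big)\sigma_{t\wedge c},\qquad\text{so}\qquad e^{J(t)}V_t\le M\sigma_{t\wedge c}.$$
By (11) and (4),
$$N_t\big(G_{\sigma_{t\wedge c}}1\big)\le\big(\lambda+\lambda\ell Mh(t)\big)\,\mathbb E_y\tau.$$
Since $\int w=\ell$ and $\int wh=\log M$, the duration bound follows.

For the number of paths, use $GV_t\le\Theta$ and $\int whe^J=M-1$:
$$26\int_a^\infty w(t)\,N_t(1)\,dt\le26\,\lambda\ell\,\big(1+\Theta(M-1)\big).\qquad∎$$

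## 5 Applications

### 5.1 The Klein–Gordon Equation

Let $\varphi(y,v)=f(y)v^{-\gamma}$ with $\gamma>0$, $f\ge0$ and $g\ge a>0$. Then $\nu_y$ is $\gamma f(y)a^{-\gamma-1}$ times the gamma distribution with shape $\gamma+1$ and rate $a$. We have
$$\sigma_v=\gamma fv^{-\gamma-1},\qquad\hat\sigma_v=\frac{\gamma+1}{v}\,\sigma_v,\qquad\Theta=\frac{\gamma T\|f\|}{a^{\gamma+1}}.$$
Put $S=\max\{2,(\|g\|/a)^{\gamma+1},4\Theta\}$, and choose
$$c=aS^{1/(\gamma+1)},\qquad h(t)=\frac{\gamma+1}{t},\qquad\pi(t)=\Big(\frac ct\Big)^{\gamma+1}.$$
Conditions (A1) and (A3) are immediate. Condition (A2) holds because $(v-a)/v$ is increasing. Direct integration gives
$$\ell\le(1+2/\gamma)\,c,\qquad M=e^{2+2/\gamma}\,S. \tag{13}$$

**Corollary 8.** *In this setting, for $0<\varepsilon\le1$, the value $u(y)$ has an unbiased estimator with standard deviation at most $\varepsilon u(y)$. Put $B=\varepsilon^{-2}S^{1+1/(\gamma+1)}\log S$. The estimator uses paths of expected total duration $O(BT)$, and $O(BS)$ elementary steps on average. The constants depend only on $\gamma$, and are absolute for $\gamma\ge1$.*

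*Proof.* Take $\lambda=1/(a\varepsilon^2)$. The estimator $a+Z/\lambda$ has mean $u(y)$ and variance $\varepsilon^2a(u(y)-a)\le\varepsilon^2u(y)^2$. The cost bounds follow from Theorem 3, (13) and (6). ∎

*Proof of Theorem 1.* Take $\gamma=m-2$, and let $X$ be the chain that jumps at rate one. The positive solutions of (2) are exactly those of (7), and they satisfy $\mathbf x\ge Hg\ge a$.

The expected number of jumps equals the expected duration. Each jump, mark, path and executed call takes $O(1)$ further operations on average. The thinned ranks are generated by inverting the explicit integral of $\pi$. By Corollary 8, the total cost is $O(B(T+S))$. ∎

For the $(2d+1)$-point scheme of mesh $\eta$ on $(0,1)^d$, we have $f_i=\eta^2f/(2d)$. Watching one coordinate of the walk shows that we may take $T=d/(4\eta^2)$. Hence $T\max_if_i\le\|f\|/8$, and $S$ is bounded independently of $d$ and $\eta$.

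For (1) itself, let $\Omega$ be a bounded domain contained in a slab of width one. Then $T=1/8$ is admissible in every dimension. By Itô's formula, a positive solution in $C^2(\Omega)\cap C(\overline\Omega)$ satisfies (7). Corollary 8 therefore estimates it with no discretization error.

### 5.2 Vanishing Boundary Data

When $g$ vanishes somewhere, the nonlinearity is no longer Lipschitz. Let $g\ge0$, and let $u^{(a)}$ be the solution of Section 5.1 with boundary data $g\vee a$. For $0<a'<a$, formula (3) gives
$$u^{(a)}-u^{(a')}=H_W(g\vee a-g\vee a')\in[0,a]$$
for some bounded $W\ge0$. So $u^{(a)}$ decreases to a limit $u^{(0)}$ as $a\downarrow0$, and $0\le u^{(a)}-u^{(0)}\le a$. By monotone convergence, $u^{(0)}$ solves (7), with $fu^{-\gamma}$ read as 0 where $f=0$.

**Corollary 9.** *Let $f,g\ge0$, $\gamma>0$ and $0<\varepsilon\le1$. Then $u^{(0)}(y)$ can be estimated with root mean square error at most $\varepsilon$, using $O(\varepsilon^{-2\gamma-4}\log(2/\varepsilon))$ elementary steps on average. The constant depends only on $\gamma$, $\|g\|$ and $T\|f\|$.*

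*Proof.* Take $a=\varepsilon/2$. Then $c$ and $\ell$ are $O(1)$, while $\Theta$ and $M$ are $O(\varepsilon^{-\gamma-1})$. Since $p_t\le P_t\le w(t)$, we have $u^{(a)}-a\le\ell$.

With $\lambda=2\ell/\varepsilon^2$, the estimator $a+Z/\lambda$ has variance at most $\varepsilon^2/2$ and bias at most $\varepsilon/2$. Now apply Theorem 3 and (6). ∎

### 5.3 Non-Homogeneous Left-Hand Sides

Subtract $\sum_{j=1}^{m-3}f_{i,j}x_i^j$, with $f_{i,j}\ge0$, from the left side of the interior equations in (2). This gives non-homogeneous equations of the kind considered in [1].

Here $\varphi$ is a nonnegative combination of $v^{-1},\dots,v^{-(m-2)}$. Theorem 3 applies with
$$h(t)=\frac{m-1}{t},\qquad\pi(t)=\Big(\frac ct\Big)^2,\qquad\frac ca=\max\Big\{2,\frac{\|g\|}a,2\sqrt\Theta\Big\}.$$
We obtain $M=(e^2c/a)^{m-1}$. For fixed $m$, the cost is again polynomial in $\Theta$ and $\|g\|/a$.

### 5.4 The Liouville Equation

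For $\varphi(y,v)=f(y)e^{-v}$ with $f\ge0$, take $a=\inf g$ and $\nu_y=f(y)e^{-a}\delta_1$. Theorem 3 applies with $h=1$, $\pi(t)=e^{c-t}$ and
$$M=e^{2+c-a}=e^2\max\{2,\ e^{\sup g-\inf g},\ 4\Theta\}.$$
After a change of sign, this covers $\Delta u=fe^u$ with arbitrary bounded boundary data.

### 5.5 A Toy Example

Let the walk move deterministically along $1\to2\to\dots\to N+1$, where $N+1$ is the only boundary point and $g=1$. If $f=0$, then $x_1=1$. If $f_j=2^{m-2}$ at a single unknown index $j$, then $x_1=2$.

Any algorithm that distinguishes these cases with probability $2/3$ must read $\Omega(N)$ values of $f$. For fixed $m$, this is $\Omega(S)$. By Corollary 8, $O(S^{2+1/(m-1)}\log S)$ readings suffice at fixed accuracy. Thus the worst-case number of readings lies between two powers of $S$.

## 6 Nonlinearities That Change Sign

The collapse (12) does not depend on complete monotonicity. Consider
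$$u=Hg-G\,F(\cdot,u-z),\qquad F(y,0)=0, \tag{14}$$
which is the integral form of $\Delta u=F(y,u-z(y))$. Suppose that $g$ and $z$ take values in an interval of length $\omega>0$. After a shift, this interval is $[0,\omega]$. We treat two classes.

- **(E)** $\partial_vF(y,v)=\int e^{kv}\,\nu_y(dk)$, where the $\nu_y$ are measures on $[-K,K]$ whose masses are uniformly bounded and computable, and which can be sampled after normalization. Put $\Lambda=e^{K\omega}\sup_y\nu_y(\mathbb R)$.
- **(R)** $F(y,v)=f(y)\Phi(v)$, where $f\ge0$ and $\Phi$ is real analytic with $\Phi'>0$ on $[-\omega,\omega]$. Put $\Lambda=2\|f\|\max\Phi'$.

For the second class we need another Bernoulli factory.

**Theorem (Nacu and Peres [19]).** *Let $\theta:[1/4,3/4]\to(0,1)$ be real analytic. A coin of bias $\theta(p)$ can be simulated from a coin of unknown bias $p\in[1/4,3/4]$. The mean number of tosses is bounded by a constant $n_0$ independent of $p$.*

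**Theorem 10.** *In either class, (14) has a unique solution $u$ with values in $[0,\omega]$. For each $y\in\Omega$, one can generate a random variable $Y\in[0,\omega]$ with $\mathbb EY=u(y)$. It uses paths of expected total duration at most $A\,\mathbb E_y\tau$, and at most $1+2A\Lambda T$ elementary steps on average. In class (E), $A=e^{2K\omega}$. In class (R), $A$ depends only on $\Phi$ and $\omega$.*

**Algorithm (Walk).** Given $y\in\Omega$ and $s\in[0,1]$, the procedure $\mathrm{Walk}(y,s)$ runs $X$ from $y$ and tests each mark as it appears. At the first mark that is not cleared, it returns the value of $z$ there. If it reaches $\tau$, it returns $g(X_\tau)$. The marks and tests at a position $y'$ are as follows.

- **(E)** Put $e_k=\omega$ for $k>0$ and $e_k=0$ otherwise. Marks have intensity $e^{sk(e_k-z(y'))}\nu_{y'}(dk)$. A mark has Poisson ranks of rate $|k|\omega$ on $(0,s)$. For each rank $t$ in increasing order, call $D=\mathrm{Walk}(y',t)$. With probability $|e_k-D|/\omega$, clear the mark and end the test.
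- **(R)** Marks have rate $2f(y')\max\Phi'$. Define a coin by drawing $t$ uniformly from $(0,1)$. If $t\ge s$, the toss is fair. Otherwise it is a head with probability $\frac12+(\mathrm{Walk}(y',t)-z(y'))/(4\omega)$. Apply the factory for $\theta(p)=\Phi'(4\omega p-2\omega)/(2\max\Phi')$ to this coin. Clear the mark if the factory outputs a tail.

*Proof of Theorem 10.* Cut the recursion at depth $j$ by returning 0 there. All returned values lie in $[0,\omega]$, so the coins in class (R) have bias in $[1/4,3/4]$. Each call therefore has on average at most $C\,dt$ children with rank in $dt$, for a finite constant $C$ independent of $j$. Depth $j$ is reached with probability at most $C^j/j!$, so the procedure terminates almost surely.

Put
$$d_s(y)=\mathbb E\,\mathrm{Walk}(y,s),\qquad u_s=\int_0^sd_t\,dt,\qquad V_s=\partial_vF(\cdot,u_s-sz).$$
We claim that uncleared marks occur at rate $V_s$.

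In class (E), ranks that clear the mark arrive with intensity $k(e_k-d_t)\,dt$. So a mark is still uncleared at rank $t$ with probability $e^{-k(te_k-u_t)}$. Taking $t=s$ and integrating against the intensity of the marks proves the claim.

In class (R), the coin has bias $\frac12+(u_s-sz)/(4\omega)$. The claim then follows from the choice of $\theta$.

Consequently $d_s=H_{V_s}g+G_{V_s}(V_sz)$. By (3),
$$d_s=Hg-G\big(V_s(d_s-z)\big).$$
The quantity $V_s(d_s-z)$ is the $s$-derivative of $F(\cdot,u_s-sz)$. Integrating over $[0,1]$ shows that $u_1$ solves (14). Uniqueness follows from (3) and the monotonicity of $F$, as in Proposition 4. We may thus take $Y=\mathrm{Walk}(y,s)$ with $s$ uniform on $[0,1]$.

It remains to bound the cost. The path of $\mathrm{Walk}(y,s)$ has mean occupation measure $\delta_yG_{V_s}$. In class (E), it launches calls of rank $t$ at the rate
$$\int|k|\,\omega\,e^{(s-t)k(e_k-z)}\,e^{k(u_t-tz)}\,\nu_{y'}(dk)\le\beta e^{\beta(s-t)}V_t,\qquad\beta=K\omega.$$
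In class (R), Wald's identity bounds this rate by $2n_0f\max\Phi'$. This is at most $\beta V_t$ with $\beta=2n_0\max\Phi'/\min\Phi'$, so the same upper bound holds.

By (12), the paths of depth $j\ge1$ have mean total duration at most
$$\mathbb E_y\tau\int_{s>t_1>\dots>t_j>0}\beta^je^{\beta(s-t_j)}\,dt_1\cdots dt_j.$$
The sum of these integrals over $j\ge1$ is
$$\int_0^s\beta e^{2\beta(s-t)}\,dt\le e^{2\beta}-1.$$
Adding the initial path proves the duration bound with $A=e^{2\beta}$.

To count paths, replace the last factor $V_{t_j}G_{V_{t_j}}1$ in each chain by $V_{t_j}\le\Lambda$. This gives at most $1+A\Lambda T$ paths on average, and (6) completes the proof. ∎

The Poisson–Boltzmann equation $\Delta u=\kappa(y)^2\sinh u$ belongs to class (E), with $K=1$ and $\nu_y=\frac12\kappa(y)^2(\delta_1+\delta_{-1})$. Let $\omega$ be the length of an interval containing 0 and the values of $g$. Then $u(y)$ has an unbiased estimator with variance at most $\omega^2/4$. Its paths last on average at most $e^{2\omega}$ times as long as one ordinary Brownian path run to the boundary. This factor does not depend on the dimension, the domain or the size of $\kappa$.

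## 7 Conclusions

For the $\mathcal M$-equations (2) with $f\ge0$ and $g\ge a>0$, we have proved the following.

1. A Poisson variable with mean $\lambda(x_i-a)$ can be sampled exactly by random walks.
2. The expected cost of estimating $x_i$ is independent of the number of unknowns, linear in $T$, and polynomial in $S$.
3. A power of $S$ is unavoidable in the number of readings of $f$.

Given a sampler for stopped Brownian motion, the same construction applies to the differential equation (1) and the Liouville equation. A variant applies to the two classes of Section 6.

Several questions remain open. We have not determined the best exponent of $S$, and we have not tested the algorithms numerically. Our proofs also use the fact that (2), after division by $x_i^{m-2}$, is linear in the other unknowns. General $\mathcal M$-tensors are therefore not covered.
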